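\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cnull}{\mathcal{C}_0}
\newcommand{\pmin}{p^\star_{\min}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
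\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\fnorm}[1]{\lVert#1\rVert_F}
\newcommand{\inner}[1]{\langle#1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Open Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Squaring the Decrement in John Ellipsoid Approximation:\\[0.25em]
A Short Proof of the Doubly Logarithmic Query Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Yu, Jiang, Gao and Han~\cite{li2026} proved that, for nondegenerate $\bA\in\R^{n\times d}$, a
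$(1+\eps)$-John ellipsoid of $\{\bx:\norm{\bA\bx}_\infty\le1\}$ can be computed with
$C(\bA)+O(d^2\log\log(1/\eps))$ leverage-score queries, where $C(\bA)$ does not depend on $\eps$. We
give a short proof that imports no convergence theorem. In suitable coordinates, the optimality condition
of a Newton step reads $\inner{\bI-\bE^2,\bM(\bq)-\bI}\le0$ for all feasible weights $\bq$, where
$\bM(\bq)$ is the information matrix and $\fnorm{\bE}$ is the Newton decrement. One choice of $\bq$ shows
that the step squares the decrement, and another gives the John guarantee. This proves their theorem for
their Newton iteration and their starting region, and removes the condition numbers they had inside the
double logarithm. The same argument works on the whole simplex, where it gives
$O(d\log n+d^2\log\log(1/\eps))$ queries for every $\bA$ of rank $d$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

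Fix a rank-$d$ matrix $\bA\in\R^{n\times d}$ with rows $\ba_1,\dots,\ba_n$. Among the ellipsoids inside
$P=\{\bx:\norm{\bA\bx}_\infty\le1\}$, the one of largest volume is the \emph{John ellipsoid}. Finding it
is equivalent to \emph{D-optimal design}: choose probability weights $\bp$ on the rows to maximize the
determinant of $\bM(\bp)=\sum_ip_i\ba_i\ba_i^\top$~\cite{todd2016}. The weights give a
$(1+\eps)$-approximation when every \emph{leverage score} $v_i(\bp)=\ba_i^\top\bM(\bp)^{-1}\ba_i$ is at
most $(1+\eps)d$. We count the queries needed to find such weights, where one query returns all $n$
scores at a weighting of our choice.

\paragraph{The doubly logarithmic bound.}
Cohen, Cousins, Lee and Yang~\cite{cohen2019} use $O(\eps^{-1}\log(n/d))$ queries. The main theorem of Li
et al.~\cite[Theorem~6.6 and Corollary~6.7]{li2026} brings the dependence on $\eps$ down to
$\log\log(1/\eps)$, by finding the optimal face of the simplex and running Newton's method on it. Their
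proof imports quadratic convergence from the theory of self-concordant functions. It then passes from the
Newton decrement to the objective gap, to the Euclidean distance from the optimum, and finally to the
scores. This requires uniform smoothness and strong convexity estimates near the optimum. To reach the
face, it also imports linear convergence and finite identification theorems for away-step Frank--Wolfe.

\paragraph{Our answer: one inequality, used twice.}
A Newton step optimizes a quadratic model, so it satisfies a first-order optimality condition. We write
that condition in the coordinates in which the \emph{new} information matrix is the identity. Testing it
at the next Newton point gives quadratic convergence. Testing it at a vertex of the simplex bounds a
leverage score. Neither test mentions the optimum, so no estimate of its conditioning is needed.

\subsection{Our results}

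Throughout, $\eps\in(0,1)$ and $K:=\lceil\log_2\log_2(2/\eps)\rceil\ge1$.

\begin{theorem}[Newton phase; informal, see Theorem~\ref{thm:main}]
On a nondegenerate instance, the facial Newton iteration of~\cite{li2026}, started anywhere in the region
prescribed there, returns a $(1+\eps)$-John ellipsoid within three damped steps and $K$ full steps. It
stays in the relative interior of the optimal face and makes at most $\binom{d+1}2+1$ queries per step.
\end{theorem}

\begin{corollary}[Total cost; informal, see Corollary~\ref{cor:total}]
A $(1+\eps)$-John ellipsoid can be computed with $C(\bA)+O(d^2K)$ queries, with $C(\bA)$ independent of
$\eps$. If the Newton steps are taken over the whole simplex, nondegeneracy is unnecessary and one can
take $C(\bA)=\lceil10\,d\log n\rceil$.
\end{corollary}

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Source & Queries & Newton subproblem & Requires\\
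\midrule
\cite{cohen2019} & $O(\eps^{-1}\log(n/d))$ & none & rank $d$\\
\cite{li2026} & $C(\bA)+O(d^2\log\log(\Theta/\eps))$ & linear system & nondegeneracy, advice\\
This paper, face & $C(\bA)+O(d^2\log\log(1/\eps))$ & linear system & nondegeneracy, advice\\
This paper, simplex & $O(d\log n+d^2\log\log(1/\eps))$ & convex quadratic program & rank $d$\\
\bottomrule
\end{tabular}
\caption{Query bounds for small $\eps$. Here $\Theta$ depends on the conditioning of the optimum, and
``advice'' means that the setup phase is given two instance constants.}
\end{table}

\paragraph{Discussion of the results.}
Theorem~\ref{thm:main} contains all three assertions of~\cite[Theorem~6.6]{li2026}, with an iteration
bound that is never larger (Remark~\ref{rem:compare}). For the total cost we replace their setup phase by
a simpler one. We take from~\cite{li2026} the facial algorithm, its starting region, the localization
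argument of Lemma~\ref{lem:local}, and the rank-one probe for the Hessian. What we need about these is
proved below.

\subsection{Technical overview}

\paragraph{The Newton step (Section~\ref{sec:newton}).}
The core of the proof is Lemma~\ref{lem:square}. After a full step with decrement $\lambda<1$, the next
decrement is at most $\lambda^2$, and every row available to the step has score at most
$d/(1-\lambda^2)$. The reason is that the quadratic model replaces matrix inversion by its linearization
at the old matrix $\bX$. At the new matrix $\bI$, that linearization equals
$2\bX^{-1}-\bX^{-2}=\bI-(\bX^{-1}-\bI)^2$, so its error is an exact square.

\paragraph{The face and the setup (Sections~\ref{sec:face} and~\ref{sec:setup}).}
The rows outside the optimal face are not available to a facial step. Near the optimum their scores stay
below a threshold that the other scores exceed. This handles them in the certificate, and it also reveals
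the face. The setup is then two runs of the multiplicative algorithm: one on all rows, to learn the face,
and one on the rows of the face. The simplex variant needs only one run and does not use
Section~\ref{sec:face}.

\subsection{Related work}

\paragraph{Newton methods.}
Atwood~\cite{atwood1976} used quadratic models to compute optimal designs. The damped step and its
analysis are due to Nesterov and Nemirovskii~\cite{nesterov1994}. Tran-Dinh, Kyrillidis and
Cevher~\cite{trandinh2015} prove damped descent and quadratic convergence for constrained self-concordant
problems, and Liu, Cevher and Tran-Dinh~\cite{liu2022} apply projected Newton steps to D-optimal design.
So neither the iteration over the simplex nor its quadratic convergence is new. Those works are given the
Hessian and do not count leverage-score queries.

\paragraph{Exact squaring.}
The identity above underlies Schulz's iteration for the matrix inverse~\cite{schulz1933}. Roos and
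Vial~\cite{roos1992} used the same algebra to show that a Newton step for the logarithmic barrier on an
affine space squares a proximity measure, and He, de Klerk, Roos and Terlaky~\cite{he1997} extended this
to semidefinite programming. Lemma~\ref{lem:square} adapts their idea. We run it as a variational
inequality and read the John guarantee from the same line.

\paragraph{Leverage-score algorithms.}
The multiplicative algorithm is Titterington's~\cite{titterington1976}. The telescoping analysis of its
average is from~\cite{cohen2019}; see Zhao~\cite{zhao2022} for bounds on the objective gap. The effect of
a rank-one update on leverage scores is standard~\cite[Lemma~5]{cohen2015}, and its use to simulate a
Hessian oracle is from~\cite[Proposition~6.2]{li2026}. We combine it with the classical pivoted Cholesky
method, described for example in~\cite{chen2022}.

\section{Preliminaries}
\label{sec:prelim}

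\paragraph{Notation.}
We assume $d\ge2$; for $d=1$, one query finds a longest row, which takes all the weight. A \emph{design}
is a point of the probability simplex $\Delta_n$, whose vertices are $\be_1,\dots,\be_n$. The space
$\Sym^d$ of symmetric matrices carries the trace inner product and has dimension $D:=\binom{d+1}2$. For
any $\bp\in\R^n$ let $\bM(\bp)=\sum_ip_i\ba_i\ba_i^\top$. If $\bM(\bp)\succ0$, put
\[
f(\bp)=-\log\det\bM(\bp),\qquad v_i(\bp)=\ba_i^\top\bM(\bp)^{-1}\ba_i,\qquad
H_{ij}(\bp)=\big(\ba_i^\top\bM(\bp)^{-1}\ba_j\big)^2 ,
\]
and otherwise put $f(\bp)=+\infty$. The function $f$ is convex, with gradient $-\bv$ and Hessian $\bH$.
For $x>-1$ let $\zeta(x)=x-\log(1+x)$. This function increases on $[0,\infty)$, with
$\zeta(\frac14)>\frac1{40}$ and $\zeta(\frac12)<\frac1{10}$.

\begin{definition}[$(1+\eps)$-John ellipsoid]
As in~\cite{li2026}, we give this name to a design $\bp$ with $v_i(\bp)\le(1+\eps)d$ for all $i$.
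\end{definition}

\paragraph{The oracle.}
A query at a design $\bp$ with $\bM(\bp)\succ0$ returns $\bv(\bp)$. As in~\cite{li2026}, answers and
arithmetic are exact, and the cost is the number of queries.

\subsection{Weights and matrices}

Let $\bM(\bp)\succ0$ and $\bC_i=\bM(\bp)^{-1/2}\ba_i\ba_i^\top\bM(\bp)^{-1/2}$. Then $\Tr\bC_i=v_i(\bp)$,
$\inner{\bC_i,\bC_j}=H_{ij}(\bp)$ and $\sum_ip_i\bC_i=\bI$. In particular $\bv(\bp)^\top\bp=d$. For
$\bq\in\R^n$, the relative change
\[
\bE=\bE_\bp(\bq):=\bM(\bp)^{-1/2}\bM(\bq)\bM(\bp)^{-1/2}-\bI=\sum_i(q_i-p_i)\bC_i
\]
therefore satisfies
\begin{equation}\label{eq:dict}
\Tr\bE=\bv(\bp)^\top(\bq-\bp),\qquad
\fnorm{\bE}^2=(\bq-\bp)^\top\bH(\bp)(\bq-\bp),\qquad
f(\bp)-f(\bq)=\log\det(\bI+\bE),
\end{equation}
the last whenever $\bI+\bE\succ0$.

To \emph{normalize at $\bp$} is to replace every $\ba_i$ by $\bM(\bp)^{-1/2}\ba_i$. This leaves the
functions $\bv$ and $\bH$ unchanged and adds a constant to $f$, so we may do it freely in proofs.
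Afterwards $\bM(\bp)=\bI$, $f(\bp)=0$ and $v_i(\bp)=\norm{\ba_i}_2^2$.

We need the two standard bounds on $\log\det$.

\begin{lemma}\label{lem:logdet}
Let $\bE\in\Sym^d$ with $\bI+\bE\succ0$, and let $r=\fnorm{\bE}$. Then $\Tr\bE-\log\det(\bI+\bE)$ is at
least $\zeta(r)$. If $r<1$, it is at most $\zeta(-r)$.
\end{lemma}
\begin{proof}
The quantity equals $\sum_j\zeta(x_j)$, where the eigenvalues $x_j$ of $\bE$ satisfy $\sum_jx_j^2=r^2$ and
hence lie in $[-r,r]$. Now use $\zeta(x)=x^2\int_0^1\frac{s\,ds}{1+sx}$, in which the integral decreases
with $x$.
\end{proof}

\subsection{Optimal designs and nondegeneracy}

Fix a minimizer $\bp^\star$ of $f$ on $\Delta_n$ and let $f^\star=f(\bp^\star)$. First-order optimality
gives $v_i(\bp^\star)\le\bv(\bp^\star)^\top\bp^\star=d$ for all $i$, and so equality holds on
$\supp(\bp^\star)$. The \emph{contact set} is $S^\star=\{i:v_i(\bp^\star)=d\}$, and $m=|S^\star|$.

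\begin{assumption}[Nondegeneracy, as in~\cite{li2026}]\label{ass:nondeg}
We have $\supp(\bp^\star)=S^\star$, and the matrices $\ba_i\ba_i^\top$, $i\in S^\star$, are linearly
independent. In particular $m\le D$.
\end{assumption}

\section{The geometry of the optimal face}
\label{sec:face}

In this section Assumption~\ref{ass:nondeg} holds. The \emph{optimal face} is $V\cap\Delta_n$, where
\[
V=\Big\{\bp\in\R^n:\supp(\bp)\subseteq S^\star,\ \textstyle\sum_ip_i=1\Big\}.
\]
Let $\pmin=\min_{i\in S^\star}p_i^\star$ and $\gamma=\min_{i\notin S^\star}(d-v_i(\bp^\star))$, with
$\gamma=d$ if every row is a contact. Let $\mu$ be the minimum of $\bdelta^\top\bH(\bp^\star)\bdelta$ over
Euclidean unit vectors $\bdelta\in V-\bp^\star$. All three numbers are positive. The starting region
of~\cite[Definition~4.13]{li2026} is
\[
\Cnull=\{\bp\in V:f(\bp)\le f^\star+c_0\},\qquad c_0=\zeta(\bar r),\qquad
\bar r=\min\Big\{\frac12,\ \frac\gamma{2d},\ \frac{\pmin\sqrt\mu}2\Big\}.
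\]

\begin{lemma}[Localization]\label{lem:local}
If $\bp\in\Delta_n\cup V$ and $f(\bp)\le f^\star+c_0$, then $S^\star=\{i:v_i(\bp)\ge d-\gamma/2\}$.
Moreover, $\Cnull$ lies in the relative interior of the optimal face.
\end{lemma}
\begin{proof}
Normalize at $\bp^\star$ and write $\bM(\bp)=\bI+\bZ$. Whether $\bp\in\Delta_n$ or $\bp\in V$, we have
$\Tr\bZ=\bv(\bp^\star)^\top\bp-d\le0$. Lemma~\ref{lem:logdet} gives
$\zeta(\fnorm{\bZ})\le f(\bp)-f^\star\le\zeta(\bar r)$, so $\fnorm{\bZ}\le\bar r$.

Put $s=\gamma/(2d)\in[\bar r,\frac12]$. Then $(1-s)\bI\preceq\bM(\bp)\preceq(1+s)\bI$, so
\[
v_i(\bp)\ge\frac d{1+s}>d(1-s)\quad(i\in S^\star),\qquad
v_i(\bp)\le\frac{d(1-2s)}{1-s}<d(1-s)\quad(i\notin S^\star).
\]
This is the first claim. If $\bp\in\Cnull$, then \eqref{eq:dict} gives
$\norm{\bp-\bp^\star}_2\le\fnorm{\bZ}/\sqrt\mu\le\pmin/2$, so $p_i>0$ on $S^\star$.
\end{proof}

\section{Reaching the face}
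\label{sec:setup}

\begin{lemma}[Warm start]\label{lem:warm}
Let $\bA$ have rank $d$. Given $c>0$ and a set of rows $S\supseteq\supp(\bp^\star)$, at most
$T=\lceil(d\log n)/c\rceil$ queries produce a design $\bar\bp$ supported in $S$ with
$f(\bar\bp)\le f^\star+c$.
\end{lemma}
\begin{proof}
Let $\bp^{(1)}$ be uniform on $S$, set $p_i^{(t+1)}=p_i^{(t)}v_i(\bp^{(t)})/d$, and let $\bar\bp$ be the
average of $\bp^{(1)},\dots,\bp^{(T)}$. The iterates are designs supported in $S$. They stay positive on
$\supp(\bp^\star)$, because those rows are nonzero, and so $\bX_t:=\bM(\bp^{(t)})\succ0$.

Normalize at $\bp^\star$. For $i\in\supp(\bp^\star)$ the vector $\ba_i/\sqrt d$ has unit length, so
Jensen's inequality in an eigenbasis of $\bX_t$ gives
$\ba_i^\top\log(\bX_t^{-1})\ba_i\le d\log(v_i(\bp^{(t)})/d)$. Summing with weights $p_i^\star$,
\[
f(\bp^{(t)})-f^\star=\Tr\log(\bX_t^{-1})\le
d\sum_{i\in\supp(\bp^\star)}p_i^\star\log\frac{p_i^{(t+1)}}{p_i^{(t)}} .
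\]
The sum over $t\le T$ telescopes to at most $d\log n$. By convexity, $f(\bar\bp)-f^\star\le(d\log n)/T$.
\end{proof}

\section{The Newton phase: one inequality, used twice}
\label{sec:newton}

\subsection{Recovering the Hessian from queries}

\begin{proposition}\label{prop:hess}
Let $\bp$ be a design with $\bM(\bp)\succ0$. Once $\bv(\bp)$ is known, one query determines any chosen
column of $\bH=\bH(\bp)$, and at most $D$ queries determine all of $\bH$.
\end{proposition}
\begin{proof}
The Sherman--Morrison formula for $(\bM(\bp)+\ba_j\ba_j^\top)^{-1}$ gives
\[
\tfrac12\,v_i\big(\tfrac12(\bp+\be_j)\big)=v_i(\bp+\be_j)=v_i(\bp)-\frac{H_{ij}}{1+v_j(\bp)} ,
\]
so a query at the design $\frac12(\bp+\be_j)$ yields column $j$.

The second claim is needed only for the simplex variant. Recall that $\bH$ is the Gram matrix of
$\bC_1,\dots,\bC_n\in\Sym^d$, with known diagonal $H_{ii}=v_i(\bp)^2$. Maintain a set $J$ of known
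columns, initially empty, with $(\bC_j)_{j\in J}$ linearly independent. The orthogonal projections of the
$\bC_i$ onto their span have the known Gram matrix $\widetilde\bH=\bH_{:,J}\bH_{J,J}^{-1}\bH_{J,:}$. If
some $\widetilde H_{ii}<H_{ii}$, then $\bC_i$ is outside the span, and we query column $i$ and add it to
$J$. Otherwise every $\bC_i$ is in the span and $\widetilde\bH=\bH$. At most $\dim\Sym^d=D$ columns are
added.
\end{proof}

\subsection{The algorithm}

Let $Q$ be either $V$ or $\Delta_n$, and let $\bp\in Q$ with $\bM(\bp)\succ0$. A \emph{Newton point}
$\bp^+$ is a maximizer over $\bq\in Q$ of
\begin{equation}\label{eq:model}
\bv(\bp)^\top(\bq-\bp)-\tfrac12(\bq-\bp)^\top\bH(\bp)(\bq-\bp)
=\tfrac d2-\tfrac12\fnorm{\bI-\bE_\bp(\bq)}^2 .
\end{equation}
The set $\bE_\bp(Q)$ is an affine space or a polytope, so it has a unique point nearest to $\bI$. Hence
$\bp^+$ exists, and the \emph{decrement} $\lambda(\bp):=\fnorm{\bE_\bp(\bp^+)}$ does not depend on its
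choice. Both can be computed from $\bv(\bp)$ and $\bH(\bp)$. The first-order condition for $\bp^+$ is
\begin{equation}\label{eq:opt}
\big(\bv(\bp)-\bH(\bp)(\bp^+-\bp)\big)^\top(\bq-\bp^+)\le0\qquad(\bq\in Q).
\end{equation}
Taking $\bq=\bp$ and using \eqref{eq:dict}, we obtain
\begin{equation}\label{eq:trace}
\lambda(\bp)^2\le\Tr\bE_\bp(\bp^+).
\end{equation}

\begin{algorithm}[ht]
\caption{Damped Newton on $Q$, from a given $\bp\in Q$}\label{alg:newton}
\begin{algorithmic}[1]
\While{$\max_iv_i(\bp)>(1+\eps)d$}\Comment{one query}
  \State compute $\bp^+$ and $\lambda=\lambda(\bp)$\Comment{Hessian from Proposition~\ref{prop:hess}}
  \If{$\lambda>\frac14$}
    \State $\bp\gets\bp+(\bp^+-\bp)/(1+\lambda)$\Comment{damped step}
  \Else
    \State $\bp\gets\bp^+$\Comment{full step}
  \EndIf
\EndWhile
\State \Return $\bp$
\end{algorithmic}
\end{algorithm}

For $Q=V$, maximizing \eqref{eq:model} uses only the $m$ columns of $\bH(\bp)$ indexed by $S^\star$, and
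amounts to one linear system of order $m+1$. In that case Algorithm~\ref{alg:newton} is exactly
\cite[Algorithm~2]{li2026}.

\subsection{Descent and squaring}

\begin{lemma}[Descent]\label{lem:descent}
Each step of Algorithm~\ref{alg:newton} stays in $Q$, keeps $\bM\succ0$, and does not increase $f$. A
damped step decreases $f$ by more than $\frac1{40}$.
\end{lemma}
\begin{proof}
The new point is $\bq=\bp+t(\bp^+-\bp)\in Q$, with $0<t\le1$ and $t\lambda<1$. Put $\bE=\bE_\bp(\bp^+)$.
Then $\bI+t\bE\succ0$, and by \eqref{eq:dict}, Lemma~\ref{lem:logdet} and \eqref{eq:trace},
\[
f(\bp)-f(\bq)=\log\det(\bI+t\bE)\ge t\lambda^2-\zeta(-t\lambda).
\]
For a damped step, $t=1/(1+\lambda)$ and the right side equals $\zeta(\lambda)>\zeta(\frac14)>\frac1{40}$.
For a full step it is nonnegative, since $\zeta(-\lambda)\le\lambda^2$ when $\lambda\le\frac14$.
\end{proof}

\begin{lemma}[A full step squares the decrement and bounds the scores]\label{lem:square}
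If $\lambda=\lambda(\bp)<1$, then $\bM(\bp^+)\succ0$,
\[
\lambda(\bp^+)\le\lambda^2,\qquad\text{and}\qquad
v_i(\bp^+)\le\frac d{1-\lambda^2}\quad\text{whenever }\be_i\in Q .
\]
\end{lemma}
\begin{proof}
Since $\fnorm{\bE_\bp(\bp^+)}<1$, we have $\bM(\bp^+)\succ0$. Normalize at $\bp^+$, and then put
$\bX=\bM(\bp)$ and $\bE=\bE_\bp(\bp^+)=\bX^{-1}-\bI$. By \eqref{eq:dict}, $\fnorm{\bE}$ still equals
$\lambda$. Coordinate $i$ of $\bv(\bp)-\bH(\bp)(\bp^+-\bp)$ is
\[
\ba_i^\top\big(\bX^{-1}-\bX^{-1}(\bI-\bX)\bX^{-1}\big)\ba_i=\ba_i^\top(\bI-\bE^2)\ba_i .
\]
So \eqref{eq:opt} says that
\begin{equation}\label{eq:key}
\inner{\bI-\bE^2,\ \bM(\bq)-\bI}\le0\qquad(\bq\in Q).
\end{equation}
First let $\bq$ be a Newton point of $\bp^+$, and put $\bF=\bM(\bq)-\bI=\bE_{\bp^+}(\bq)$. By
\eqref{eq:trace} at $\bp^+$, then \eqref{eq:key}, then Cauchy--Schwarz,
\[
\lambda(\bp^+)^2\le\Tr\bF\le\inner{\bE^2,\bF}\le\fnorm{\bE^2}\fnorm{\bF}\le\lambda^2\,\lambda(\bp^+).
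\]
Next let $\bq=\be_i$. Since $\bE^2\preceq\lambda^2\bI$ and $v_i(\bp^+)=\norm{\ba_i}_2^2$,
\[
(1-\lambda^2)\,v_i(\bp^+)\le\ba_i^\top(\bI-\bE^2)\ba_i\le\Tr(\bI-\bE^2)\le d.\qedhere
\]
\end{proof}

\subsection{The main theorem}

\begin{theorem}[Newton phase]\label{thm:main}
Run Algorithm~\ref{alg:newton} in either of the following settings.
\begin{description}[leftmargin=2em,itemsep=1pt]
\item[Face:] Assumption~\ref{ass:nondeg} holds, $Q=V$, and the starting point lies in $\Cnull$.
\item[Simplex:] $\bA$ has rank $d$, $Q=\Delta_n$, and the starting design has $f\le f^\star+\frac1{10}$.
\end{description}
Then:
\begin{enumerate}[label=\emph{(\roman*)},itemsep=1pt]
\item The algorithm returns a $(1+\eps)$-John ellipsoid after at most three damped steps,
$K=\lceil\log_2\log_2(2/\eps)\rceil$ full steps, and one final test.
\item An iteration makes at most $m+1$ queries on the face and at most $D+1$ on the simplex. All queries
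are at designs.
\item On the face, every iterate lies in $\Cnull$, hence in the relative interior of the optimal face.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:descent}, the iterates stay in $Q$ and $f$ never increases. With Lemma~\ref{lem:local}
this proves (iii). So in both settings the iterates are designs, and Proposition~\ref{prop:hess} gives
(ii).

Since $c_0\le\zeta(\frac12)<\frac1{10}$, in both settings $f$ can fall by at most $\frac1{10}$ in total.
Hence there are at most three damped steps. By Lemma~\ref{lem:square}, a full step is followed only by
full steps, and the $k$th full step has $\lambda^2\le4^{-2^k}$. If the $K$th is taken, it has
$\lambda^2\le\eps/2$, and the same lemma shows that the resulting point satisfies
\[
v_i\le\frac d{1-\eps/2}\le(1+\eps)d\qquad\text{whenever }\be_i\in Q .
\]
On the simplex this covers every row. On the face it covers $S^\star$, and the other rows have $v_i<d$ by
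Lemma~\ref{lem:local}. So the next test stops the algorithm.
\end{proof}

\begin{corollary}[Total query complexity]\label{cor:total}
A $(1+\eps)$-John ellipsoid can be computed with at most $C(\bA)+(D+1)(K+4)$ queries, all at designs, in
each of the following cases.
\begin{enumerate}[label=\emph{(\alph*)},itemsep=1pt]
\item Assumption~\ref{ass:nondeg} holds, and $\gamma$ and some $c\in(0,c_0]$ are given, as
in~\cite{li2026}. The Newton steps are taken on the face, and $C(\bA)=2\lceil(d\log n)/c\rceil+1$.
\item $\bA$ is any matrix of rank $d$, and no constants are given. The Newton steps are taken on the
simplex, and $C(\bA)=\lceil10\,d\log n\rceil$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Apply Lemma~\ref{lem:warm} to all rows. By Lemma~\ref{lem:local}, one query at its output reveals
$S^\star$. Apply Lemma~\ref{lem:warm} again with $S=S^\star$ to get a point of $\Cnull$, and use
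Theorem~\ref{thm:main}.

(b) Apply Lemma~\ref{lem:warm} to all rows with $c=\frac1{10}$, and use Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}[Comparison with the original statement]\label{rem:compare}
Theorem~6.6 of~\cite{li2026} is the face setting of Theorem~\ref{thm:main} with $K$ replaced by
\[
\Big\lceil\log_2\log_2\frac1{2\tau}\Big\rceil,\qquad
\tau=\min\Big\{\frac14,\ \frac{\eps d}{4\sqrt{3L\kappa}}\Big\}.
\]
Here $L$ is the largest eigenvalue of the $S^\star\times S^\star$ block of $\bH(\bp^\star)$, and
$\kappa=L/\mu\ge1$. The diagonal entries of that block are $d^2$, so $L\ge d^2$ and $\tau\le\eps/4$. Their
count is therefore at least $K$. Our theorem accepts any point of $\Cnull$, so it can equally follow their
setup phase, with their value of $C(\bA)$.
\end{remark}

\section{Discussion and open problems}

The proof is complete, and nothing in this section is used in it. The comments below rely on two
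consequences of convexity, valid for every design with $\bM(\bp)\succ0$:
\begin{equation}\label{eq:convex}
d-\bv(\bp^\star)^\top\bp\ \le\ f(\bp)-f^\star\ \le\ \max_iv_i(\bp)-d .
\end{equation}

\paragraph{Degeneracy and identification.}
Li et al.\ ask whether the doubly logarithmic phase survives degeneracy, and whether the face can be found
with little dependence on conditioning~\cite[Section~7]{li2026}. Corollary~\ref{cor:total}(b) answers the
first question for query complexity. For the second, suppose the instance is nondegenerate and $c$ and
$\gamma$ are given. Run Corollary~\ref{cor:total}(b) with $\eps=c/d$. By \eqref{eq:convex} and
Lemma~\ref{lem:local}, this finds $S^\star$ with $O(d\log n+d^2\log\log(d/c))$ queries. A second run on
the rows of $S^\star$ reaches $\Cnull$ within the same bound.

\paragraph{The other two rates.}
The lower bound for uniform averaging in~\cite[Theorem~3.4]{li2026} also has a short proof. Its instance
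has rows $(2,0),(0,1),(1,1),(1,-1)$, with $\bp^\star=(\frac13,0,\frac13,\frac13)$ and
$\bv(\bp^\star)=(2,\frac32,2,2)$. An average $\bar\bp$ of $T$ designs, the first of them uniform, has
$\bar p_2\ge1/(4T)$. So \eqref{eq:convex} gives $\max_iv_i(\bar\bp)-d\ge\bar p_2/2\ge1/(8T)$.

Their accelerated method~\cite[Theorem~5.5]{li2026} makes $O(\sqrt\kappa\log(1/\eps))$ queries after an
$\eps$-independent setup. We do not reanalyze that method. A query bound of this form does follow from
Corollary~\ref{cor:total}(b): since $D\log_2x\le D\log_2D+x$, the count there is
$O(d\log n+d^2\log d+\log(1/\eps))$.

\paragraph{What the query count leaves out.}
On the face, a step costs the same arithmetic as in~\cite{li2026}. On the simplex, it solves a convex
quadratic program in $n$ variables. That takes no further queries, but we claim no gain in running time.
As in~\cite{li2026}, the recovery of the Hessian relies on exact answers.

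\begin{problem}[Approximate scores]
Does the bound of Corollary~\ref{cor:total}(b) hold, up to a constant factor, when scores are returned
with relative error $(\eps/n)^{C}$ for a sufficiently large absolute constant $C$?
\end{problem}

\end{document}
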